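\documentclass[10pt,reqno,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\txi}{\widetilde\xi}
\newcommand{\mW}{\mathcal W}
\newcommand{\mF}{\mathcal F}
\newcommand{\mV}{\mathcal V}
\newcommand{\mE}{\mathcal E}
\newcommand{\sF}{\mathscr F}
\newcommand{\sA}{\mathscr A}
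\newcommand{\dd}{\mathsf d}
\newcommand{\JJ}{\mathsf J}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Mean-field control of a herd by fully informed herders:\\
convergence rates with and without common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A herd of $N$ diffusing individuals in $\R^d$ is steered by $M$ herders, who obey controlled ODEs and may observe every individual. The idiosyncratic and common noises are multiplicative and may degenerate. We assume that coefficients and costs are Lipschitz, with the $1$-Wasserstein distance on measures, that the initial positions are i.i.d.\ with a moment of order $p>2$, and that the control is bounded or penalized at least quadratically.

We prove that the optimal value is within $C(r_N+\sqrt{M/N})$ of the value of the mean-field problem, in which the herders observe only the common noise. Here $r_N$ is the Wasserstein rate of $N$ independent samples, and $C$ does not depend on $N$ or $M$. If the herd distribution enters only through Lipschitz kernels, the bound is $C\sqrt{M/N}$ in every dimension. For fixed $M$ both rates are optimal. They follow from a propagation of chaos estimate which is uniform over adapted controls of bounded effort, although such controls destroy the conditional independence of the herd. In particular, the $\Gamma$-convergence theorem of La Scala \cite{LS} is strengthened to uniform convergence with a rate.

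\tableofcontents

\section{Introduction}

\emph{The model.}
Our object is the SDE-ODE system
\begin{align}
dX_n^{(N)}&=b(t,Y^{(N)},X_n^{(N)},\mu_N)\,dt+\sigma(t,Y^{(N)},X_n^{(N)},\mu_N)\,dW_n\notag\\
&\qquad+\sigma^{(c)}(t,Y^{(N)},X_n^{(N)},\mu_N)\,dW,\label{SDE}\\
\frac{d}{dt}Y^{(N)}&=v(t,Y^{(N)},\mu_N)+u(t,Y^{(N)},\mu_N,\alpha(t)),\label{ODE}\\
X_n^{(N)}(0)&=X_n^{(0)},\qquad Y^{(N)}(0)=Y^{(0)},\qquad
\mu_N(t):=\frac1N\sum_{n=1}^N\delta_{X_n^{(N)}(t)}.\label{data}
\end{align}
The points $X_1^{(N)},\dots,X_N^{(N)}\in\R^d$ form the \emph{herd}, and $Y^{(N)}\in(\R^d)^M$ lists the \emph{herders}. The terms have the following meaning.
\begin{itemize}
\item The drifts $b,v$ describe the interactions. The basic example is
\begin{equation}\label{drifts}
b=H_1*\nu(x)+\frac1M\sum_{j=1}^MK_1(y_j-x),\qquad
v_m=K_2*\nu(y_m)+\frac1M\sum_{j=1}^MH_2(y_m-y_j).
\end{equation}
\item The Brownian motions $W_n$ are the idiosyncratic noises and $W$ is the common noise. No ellipticity is imposed, and $\sigma^{(c)}\equiv0$ is allowed.
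\item The control $\alpha$ acts on the herders alone. It is \emph{fully informed}: it may depend on all initial positions and on the past of all noises.
\end{itemize}
The herders minimize
\begin{equation}\label{FN}
\mF_N(\alpha):=\E\Big[\int_0^T\Psi(t,Y^{(N)}(t),\mu_N(t),\alpha(t))\,dt+\Psi_{\rm e}(Y^{(N)}(T),\mu_N(T))\Big].
\end{equation}
La Scala \cite{LS} studied this problem for fixed $M$ and $d\le3$, with the drifts \eqref{drifts} and with controls $u_m=h_m(t)g_m(y,\nu)$ taken from compact sets. His main theorem states that $\mF_N$ $\Gamma$-converges to a mean-field functional $\mF$ and that the optimal values converge. It gives no rate.

\bigskip
\emph{Heuristics: what information changes.}
If $\alpha$ depends on $W$ only, the individuals of the mean-field herd are independent given $W$. One then expects an error of the size of the Wasserstein error of an independent sample, namely
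\begin{equation}\label{rN}
r_N:=\begin{cases}N^{-1/2},&d=1,\\ N^{-1/2}\sqrt{\log(1+N)},&d=2,\\ N^{-1/d},&d\ge3.\end{cases}
\end{equation}
A good control for $\mF_N$, however, reacts to the herd, and nothing forces it to react continuously. The individuals are then not conditionally independent. Even the limit changes: if a herder drags the herd left or right according to the position of the first individual, then $\mu_N$ has a random limit, also when there is no common noise.

On the other hand, the herders influence the herd only through $M$ paths of bounded variation. At precision $\e$ these paths are described by about $M\e^{-1}\log(1/\e)$ bits. The square root of this number is integrable at $\e=0$, which suggests that the herders can bias an average over $N$ individuals by at most $C\sqrt{M/N}$.

\bigskip
\emph{Results, plan of the paper, and method.}
Suppose that the coefficients are Lipschitz and that the initial positions are i.i.d.\ with a moment of order $p>2$ (Assumptions \ref{ass}). Theorem \ref{thm:chaos} shows that the discrete and mean-field systems stay within $C(r_N+\sqrt{M/N})$ of each other, uniformly over fully informed controls of bounded effort. Suppose also that the costs are Lipschitz in the state and coercive in the control (Assumptions \ref{ass:cost}). Then Theorem \ref{thm:main} gives
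\begin{equation}\label{intro}
|\mV_N-\mV|\le C\big(r_N+\sqrt{M/N}\big),
\end{equation}
with $C$ independent of $N$ and $M$. Here $\mV_N$ is the infimum of $\mF_N$ over fully informed controls, and $\mV$ is the infimum of $\mF$, with the same $M$ herders, over controls adapted to $W$. Nearly optimal controls can be transferred in both directions with an error of the same order. If coefficients and costs depend on the measure only through Lipschitz kernels, as the drifts \eqref{drifts} do, the term $r_N$ disappears.

Thus the mean-field approximation is valid whenever $M=o(N)$. By Proposition \ref{prop:sharp}, the bound \eqref{intro} is optimal when $M=O(Nr_N^2)$. This includes fixed $M$ in every dimension, and $M=O(N^{1/3})$ in dimension three. The kernel bound $C\sqrt{M/N}$ is optimal for fixed $M$, and no smaller power of $M$ works in all dimensions.

Section 2 contains two tools and the assumptions. Section 3 defines the mean-field system for informed controls. Section 4 proves a law of large numbers for samples chosen after the noise has been seen. Sections 5 and 6 treat the mean-field limit and the control problem, and Section 7 contains the lower bounds.

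The proof is a chaining argument. We never take a supremum of SDE solutions over herder paths, since with multiplicative Lipschitz noise we have no pathwise stability estimate. Instead we quantize the displacement produced by the control in a \emph{non-anticipating} way. It\^o calculus then compares consecutive levels along the path actually chosen, and a self-normalized inequality pays for the choice. In the plane, the exact factor $\sqrt{\log N}$ is obtained by refining the quantization and a spatial mollification together, along doubly exponential scales.

\bigskip
\emph{Comparison with the closest works, and borrowed ideas.}
The $\Gamma$-convergence results for finitely many leaders in \cite{FPR} (no noise), \cite{ACS} (additive noise), \cite{LS} and \cite{ZDHSC} (noisy leaders, Lipschitz feedbacks) give no rate for the values. The mean-field estimate \cite[Theorem 4.1]{LS} is quantitative, but its proof uses conditional independence given $W$. It bounds the $q$-th moment of the trajectory error by $N^{-1/2}$ at best, while for fixed $M$ we obtain $r_N^q$ for each individual (see also Remark \ref{rem:max}). We require $u$ to be bounded in $(y,\nu)$ for each action, as it is in the control problem of \cite{LS}. We need no compactness, convexity or separation of variables. We work with infima and do not claim that they are attained.

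Bouchard and Tan \cite{BT} compare a fully informed planner, who sends one signal to all particles, with a mean-field planner who sees only the common noise. Their Wasserstein rate requires the control to act through a nondegenerate common noise, so that Girsanov's theorem applies. This is not available for herders governed by ODEs. Rates for shared controls are also studied in \cite{BEZ,BEHZ}, in connection with second-order equations on Wasserstein space. Munoz \cite{Munoz} obtains the rate $r_N$ for a different problem, in which every particle is controlled, on the torus and with additive nondegenerate noise. The freezing of the idiosyncratic noises in Lemma \ref{lem:freeze} also appears there. Our mean-field system for informed controls is an instance of the weak formulations in \cite{DPT,BT}.

The coupling in Section 5 is Sznitman's \cite{Sznitman}. Chaining goes back to Kolmogorov and Dudley \cite{Dudley}, and chaining along a data-dependent choice is used in learning theory \cite{AB,AAV}. Lemma \ref{lem:select} is a variant of the self-normalized inequalities of \cite{BercuTouati,KS}. Estimating a matching cost by smoothing and a negative Sobolev norm follows \cite{AST,BL}. Our contribution is to combine these tools with a non-anticipating quantization, without loss in the rate.

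\bigskip
\emph{Open problems.}
We do not know whether the term $\sqrt{M/N}$ can be removed from \eqref{intro}. In the kernel case our upper and lower bounds differ by the factor $M^{1/d}$, so the exact dependence on $M$ in a fixed dimension is open. Singular interactions are not treated.

\bigskip
\emph{Further literature.}
For convergence rates when every particle is controlled, see \cite{CDJS,DDJ,CDJM,LT}. For empirical measures of independent samples, see \cite{AKT,FG,BL}.

\section{Preliminaries}

\subsection{Random variables and a selection inequality}

Let $(\Omega,\sF,(\sF_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions. It carries independent $d$-dimensional Brownian motions $W,W_1,W_2,\dots$ relative to $(\sF_t)$, and i.i.d.\ $\sF_0$-measurable points $X_n^{(0)}$ with law $\mu_0$. The pairs $Z_n:=(X_n^{(0)},W_n)$ are then i.i.d.\ and independent of $W$.

A second filtered space $(\widetilde\Omega,\widetilde\PP)$ carries one more copy $\tZ=(\tX^{(0)},\widetilde W)$ of $Z_1$. We give $\Omega\times\widetilde\Omega$ the product measure and the augmented product filtration. The symbols $\E$ and $\|\cdot\|_r$ denote the expectation and the $L^r$ norm on the product, while $\tE$ integrates over $\widetilde\Omega$ only. A random variable \emph{on $\Omega$} is one that does not depend on $\widetilde\omega$. For a Borel function $f$ we set
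\[
\Delta_Nf:=\frac1N\sum_{n=1}^Nf(W,Z_n)-\tE f(W,\tZ).
\]
In the next lemma the index $\iota$ may depend on the whole sample. Quantitative moment bounds are required only at this selected index.

\begin{lemma}[Selection inequality]\label{lem:select}
Let $2\le q<p$ and $1/p_*:=(1/q-1/p)/2$. Let $I$ be countable, and let $\ell\colon I\to[1,\infty)$ satisfy $\sum_ie^{-\ell(i)}\le1$. For $i\in I$, let $\mathcal H_i$ be a countable family of Borel functions $f$ with $|f|\le G_i$, where $G_i(W,\tZ)\in L^2$. Put
\[
S_i:=\sup_{f\in\mathcal H_i}|\Delta_Nf|,\qquad m_i:=\E[S_i\,|\,W].
\]
Let $\iota$ be an $I$-valued random variable on $\Omega$, and let $g>0$ satisfy $\|G_\iota(W,\tZ)\|_p\le g$ and $\|G_\iota(W,Z_n)\|_p\le g$ for all $n\le N$. Then
\begin{equation}\label{select}
\|S_\iota\|_q\le\|m_\iota\|_q+C_{p,q}\,g\,N^{-1/2}\,\big\|\ell(\iota)^{1/2}\big\|_{p_*}.
\end{equation}
\end{lemma}

\begin{proof}
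Fix $i$, and write $G_{i,n}:=G_i(W,Z_n)$, $\widetilde G_i:=G_i(W,\tZ)$ and $\mathscr G_n:=\sigma(W,Z_1,\dots,Z_n)$. The martingale differences $D_n:=\E[S_i|\mathscr G_n]-\E[S_i|\mathscr G_{n-1}]$ sum to $S_i-m_i$. Replacing $Z_n$ by $\tZ$ changes $S_i$ by at most $(G_{i,n}+\widetilde G_i)/N$. Hence $|D_n|\le(G_{i,n}+\tE\widetilde G_i)/N$, and
\[
\sum_{n=1}^N\big(D_n^2+\E[D_n^2|\mathscr G_{n-1}]\big)\le\frac{6\Sigma_i^2}{N},
\qquad \Sigma_i^2:=\frac1N\sum_{n=1}^NG_{i,n}^2+\tE\widetilde G_i^2 .
\]
For every real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, for $x\ge0$ the left side is at most $1+x$, and for $x<0$ it is at most $e^x\le 1+x+x^2/2$. Therefore, for $\lambda>0$,
\[
\E\big[e^{\lambda D_n-\lambda^2D_n^2/2}\,\big|\,\mathscr G_{n-1}\big]\le e^{\lambda^2\E[D_n^2|\mathscr G_{n-1}]/2}.
\]
Iterating gives $\E\exp\{\lambda(S_i-m_i)-3\lambda^2\Sigma_i^2/N\}\le1$.

For integers $j\ge0$ put $\lambda_{ij}:=2^{-j}\sqrt{N\ell(i)}/g$, and define
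\[
\Theta:=\log\Big(1+\sum_{i,j}2^{-j-1}e^{-\ell(i)}\exp\big\{\lambda_{ij}(S_i-m_i)-3\lambda_{ij}^2\Sigma_i^2/N\big\}\Big).
\]
Then $\Theta\ge0$ and $\E e^\Theta\le2$. Moreover, simultaneously for all $i$ and $j$,
\[
S_i-m_i\le\frac{3\lambda_{ij}\Sigma_i^2}{N}+\frac{\ell(i)+j+1+\Theta}{\lambda_{ij}}.
\]
Take $i=\iota$, set $w:=1+\Sigma_\iota/g$, and choose $j$ with $w\le2^j<2w$. Since $\ell\ge1$, we obtain
\[
S_\iota\le m_\iota+Cg\sqrt{\ell(\iota)/N}\;w\,(1+\log w+\Theta).
\]
Minkowski's and Jensen's inequalities give $\|\Sigma_\iota^2\|_{p/2}\le2g^2$. So $\|w\|_p\le3$ and $\|1+\log w+\Theta\|_{p_*}\le C_{p,q}$. H\"older's inequality with $1/q=1/p+2/p_*$ proves \eqref{select}.
\end{proof}

\subsection{Wasserstein distance and fluxes}

Let $\mathcal P_1(\R^d)$ be the space of probability measures with a finite first moment, with the $1$-Wasserstein distance $\mW_1$. Fix a countable set $\Phi$ of $1$-Lipschitz $C^1$ functions vanishing at $0$, dense for locally uniform convergence among all $1$-Lipschitz functions vanishing at $0$. By Kantorovich--Rubinstein duality,
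\[
\mW_1(\nu,\nu')=|\nu-\nu'|_*,\qquad\text{where }|\zeta|_*:=\sup_{\ph\in\Phi}|\la\zeta,\ph\ra|.
\]
Let $\pi_{x,\delta}$ denote both the uniform probability on the ball of centre $x$ and radius $\delta$ and its density. Then
\begin{equation}\label{balls}
|\pi_{x,\delta}-\pi_{x',\delta'}|_*\le|x-x'|+|\delta-\delta'|.
\end{equation}
This remains true for radius $0$, which corresponds to a Dirac mass.

Given $\eta\in(0,1/2]$, set $s':=2$ if $d\le2$ and $s':=d/(1+\eta)$ if $d\ge3$. Let $s\in(1,2]$ be the conjugate exponent. For $0<\delta'\le\delta$ put
\[
\chi(\delta,\delta'):=\begin{cases}\delta^{1/2},&d=1,\\ (1+\log(\delta/\delta'))^{1/2},&d=2,\\ (\delta')^{-\eta},&d\ge3.\end{cases}
\]

\begin{lemma}\label{lem:flux}
Let $0<\delta'\le\delta\le1$. For $x,x'\in\R^d$ write $\Gamma:=1+|x|+|x'|$. There is a vector field $\JJ(z)=\JJ(x,x';z)$, jointly Borel and vanishing for $|z|>2\Gamma$, such that
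\[
\la\pi_{x',\delta'}-\pi_{x,\delta},\ph\ra=\int_{\R^d}\nabla\ph\cdot\JJ\,dz\qquad\text{for all }\ph\in\Phi,
\]
and
\begin{equation}\label{flux}
\Gamma^{d/s'+\eta}\,\|\JJ\|_{L^s(\R^d)}\le C_{d,\eta}\Big[\Gamma^{1+\eta}\Big(\frac{|x-x'|}{\delta}\Big)^{\eta}+\Gamma^{1+2\eta}\chi(\delta,\delta')\Big].
\end{equation}
\end{lemma}

\begin{proof}
We use two elementary moves. Translating a ball of radius $\tau$ from $x$ to $x'$ corresponds to the field $(x'-x)\int_0^1\pi_{x+t(x'-x),\tau}\,dt$. Its $L^s$ norm is at most $C|x-x'|\tau^{-d/s'}$. Dilating a ball centred at $x$ from radius $\tau'$ to radius $\tau\ge\tau'$ corresponds to the field
\[
z\longmapsto(z-x)\int_{\tau'}^{\tau}\pi_{x,t}(z)\,\frac{dt}{t}.
\]
Its modulus is at most $C(\tau'\vee|z-x|)^{1-d}\mathbf 1_{|z-x|\le\tau}$, so its $L^s$ norm is at most $C\chi(\tau,\tau')$. For $d\ge3$ we used here that $d/s+1-d=-\eta$.

Put $e:=|x-x'|$ and $\tau:=\delta\vee e$. Let $\JJ$ be the signed sum of the fields of the four moves
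\[
(x,\delta)\to(x,\tau)\to(x',\tau)\to(x',\delta)\to(x',\delta').
\]
All the balls involved lie in $\{|z|\le2\Gamma\}$. If $d\ge3$, each move has norm at most $C(\delta')^{-\eta}$, and $d/s'+\eta=1+2\eta$. This proves \eqref{flux}.

Let $d\le2$. The last move has norm at most $C\chi(\delta,\delta')$. If $e\le\delta$, the first three reduce to a translation of norm at most $Ce\delta^{-d/2}\le C(e/\delta)^\eta$. If $e>\delta$, their norms are at most $C(1+\log(e/\delta))^{1/2}$ for $d=2$, and at most $Ce^{1/2}$ for $d=1$. In every case they are bounded by $C\Gamma^{1-d/2}(e/\delta)^\eta$, and \eqref{flux} follows.
\end{proof}

\subsection{Assumptions on coefficients and controls}

We use the Euclidean norm on $\R^d$ and the norm $|y|:=\max_m|y_m|$ on $(\R^d)^M$.

\begin{ass}\label{ass}
Fix $d\ge1$, $T>0$, $L\ge1$, $p\ge2$ and a Polish space $\mathbb A$ of actions.

\smallskip
$(i)$ (Initial data) $\|X_1^{(0)}\|_p\le L$, and $Y^{(0)}$ is deterministic with $|Y^{(0)}|\le L$.

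\smallskip
$(ii)$ (Dependence on the measure) We are in one of two cases, which determine a pseudo-distance $\dd_{y,x}$ on $\mathcal P_1(\R^d)$ and a rate $\rho_{N,M}$.
\begin{itemize}
\item[\rm(W)] $\dd_{y,x}:=\mW_1$ and $\rho_{N,M}:=r_N+\sqrt{M/N}$.
\item[\rm(K)] We are given real functions $k_1,\dots,k_\Lambda$ of $(y,x,z)\in(\R^d)^M\times\R^d\times\R^d$, $1$-Lipschitz in each of the three variables, with $\log\Lambda\le LM$. We set
\[
\dd_{y,x}(\nu,\nu'):=\max_{l\le\Lambda}|\la\nu-\nu',k_l(y,x,\cdot)\ra|,\qquad\rho_{N,M}:=\sqrt{M/N}.
\]
\end{itemize}

$(iii)$ (Coefficients) The functions $b,\sigma,\sigma^{(c)},v,u$ are Borel. Each of them satisfies, uniformly in time and in the action,
\begin{equation}\label{lip}
|f(t,y,x,\nu)-f(t,y',x',\nu')|\le L\big(|y-y'|+|x-x'|+\dd_{y,x}(\nu,\nu')\big),
\end{equation}
where $x=x'=0$ for $v$ and $u$. The functions $b,\sigma,\sigma^{(c)},v$ are bounded by $L$ at $(y,x,\nu)=(0,0,\delta_0)$. Finally, $|u(t,y,\nu,a)|\le\kappa(a)$ for a Borel function $\kappa\colon\mathbb A\to[0,\infty)$.
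\end{ass}

Note that $\dd_{y,x}\le\mW_1$ in both cases. A \emph{control} is an $(\sF_t)$-progressive process $\alpha$ on $\Omega$, with values in $\mathbb A$, whose \emph{effort}
\[
B(\alpha):=\int_0^T\kappa(\alpha(t))\,dt
\]
belongs to $L^2$. When estimating trajectories we may adjoin to $\mathbb A$ an \emph{idle} action, for which $u=0$ and $\kappa=0$.

Unless stated otherwise, $C$ depends only on $d,T,L$ and the exponents involved. It never depends on $N$, $M$ or $\alpha$.

\begin{remark}
For Lipschitz $H_i,K_i$, the drifts \eqref{drifts} satisfy \eqref{lip} in case (K), with $L$ independent of $M$. The kernels are the normalized components of $H_1(x-z)$ and $K_2(y_m-z)$. The general $\mW_1$-Lipschitz noises of \cite{LS} fall under case (W).
\end{remark}

\section{Well-posedness and stability of the discrete and mean-field equations}

An informed control may use the noise of any $X_n$. We therefore define the mean-field law through a test individual whose noise $\tZ$ the herders cannot see. It is convenient to allow an additional \emph{input} $A$, that is, a c\`adl\`ag adapted process on $\Omega$ with values in $(\R^d)^M$. Consider
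\begin{align}
d\tX&=b(t,Y,\tX,\mu)\,dt+\sigma(t,Y,\tX,\mu)\,d\widetilde W+\sigma^{(c)}(t,Y,\tX,\mu)\,dW,\qquad\tX(0)=\tX^{(0)},\label{MF1}\\
Y(t)&=Y^{(0)}+A(t)+\int_0^t\big[v(t',Y,\mu)+u(t',Y,\mu,\alpha)\big]\,dt',\label{MF2}\\
\mu(t,\omega)&=\text{the law of }\tX(t,\omega,\cdot)\text{ under }\widetilde\PP.\label{MF3}
\end{align}
Given $(Y,\mu)$, let $X_n$ solve \eqref{MF1} with $Z_n$ in place of $\tZ$. The \emph{mean-field system} for the control $\alpha$ is the case $A=0$. We write $|X|_T:=\sup_{t\le T}|X(t)|$.

\begin{lemma}\label{lem:wp}
Let Assumptions \ref{ass} hold, let $r\in[2,p]$, and let $B(\alpha),|A|_T\in L^r$.

$(i)$ The systems \eqref{SDE}--\eqref{data} and \eqref{MF1}--\eqref{MF3} have unique strong solutions with square-integrable suprema. The $L^r$ norms of $|X_n^{(N)}|_T$, $|Y^{(N)}|_T$, $|\tX|_T$, $|X_n|_T$ and $|Y|_T$ are at most $C(1+\|B(\alpha)\|_r+\||A|_T\|_r)$.

$(ii)$ Let primes refer to a second such input $A'$, with the same control. For every $(\sF_t)$-stopping time $\varsigma\le T$,
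\begin{equation}\label{stab}
\E\sup_{t\le\varsigma}\Big(|\tX-\tX'|^r+|X_n-X_n'|^r+|(Y-A)-(Y'-A')|^r\Big)\le C\,\E\int_0^\varsigma|A-A'|^r\,dt.
\end{equation}

$(iii)$ If $\alpha$ and $A$ are adapted to the augmented filtration of $W$, then so is $(Y,\mu)$. In this case there is a Borel map $F$ such that $X_n=F(W,Z_n)$ for all $n$ and $\tX=F(W,\tZ)$, almost surely.
\end{lemma}

\begin{proof}
If $\tX$ is continuous and adapted with $|\tX|_T\in L^2$, then \eqref{MF3} defines an $(\sF_t)$-adapted, $\mW_1$-continuous process. This follows from Fubini's theorem and dominated convergence. For two such processes, $\mW_1(\mu(t),\mu'(t))\le\tE|\tX(t)-\tX'(t)|$. Since $\varsigma$ is defined on $\Omega$, it follows that
\[
\E\big[\mathbf 1_{t\le\varsigma}\mW_1(\mu(t),\mu'(t))^r\big]\le\E\big[\mathbf 1_{t\le\varsigma}|\tX(t)-\tX'(t)|^r\big].
\]
Let $D(t)$ be the left side of \eqref{stab} with $t\wedge\varsigma$ in place of $\varsigma$. We use \eqref{lip}, the Burkholder--Davis--Gundy inequality in \eqref{MF1}, and a pathwise estimate in \eqref{MF2}. This gives
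\[
D(t)\le C\int_0^tD(t')\,dt'+C\,\E\int_0^\varsigma|A-A'|^r\,dt'.
\]
The constant does not depend on $M$, because \eqref{MF2} contains no stochastic integral. Gr\"onwall's inequality yields $(ii)$ and uniqueness.

The same estimate shows that the Picard iterates for $(\tX,Y)$ converge, which gives existence. The equation for $X_n$ is an SDE with random Lipschitz coefficients. So is the discrete system, because
\begin{equation}\label{emp}
\mW_1\Big(\frac1N\sum_n\delta_{x_n},\frac1N\sum_n\delta_{x_n'}\Big)\le\frac1N\sum_n|x_n-x_n'|.
\end{equation}
The moment bounds follow from linear growth and Gr\"onwall's inequality. In the discrete case the latter is applied to $\max_n\E\sup_{t'\le t}(|X_n^{(N)}|^r+|Y^{(N)}|^r)$.

In $(iii)$, all Picard iterates for $(Y,\mu)$ are adapted to $W$. Then $X_n$ and $\tX$ are strong solutions of the same equation, driven by $(W,Z_n)$ and by $(W,\tZ)$ respectively. These pairs have the same law, so one map $F$ represents all the solutions.
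\end{proof}

In the situation of $(iii)$, $\mu(t)$ is the conditional law of $X_n(t)$ given $W$. For $A=0$ we thus recover the mean-field system of \cite{LS}.

\section{A law of large numbers for adaptively chosen samples}

Let $\xi_1,\dots,\xi_N$ be random points of $\R^d$ on $\Omega$, and let $\txi$ be a random point on $\Omega\times\widetilde\Omega$. Put $\nu_N:=\frac1N\sum_n\delta_{\xi_n}$, and let $\nu(\omega)$ be the law of $\txi(\omega,\cdot)$.

\begin{definition}\label{def:comp}
Let $K,H\ge1$. The family $(\xi_1,\dots,\xi_N,\txi)$ is \emph{$(K,H)$-compressible} if all its members have $L^p$ norm at most $K$ and the following holds for every $\e\in(0,1]$. There are a finite set $I_\e$, Borel maps $(F_i)_{i\in I_\e}$ with $F_i(W,\tZ)\in L^p$, and an $I_\e$-valued random variable $\iota_\e$ on $\Omega$, such that
\[
\log|I_\e|\le H\e^{-3/2},\qquad\max_n\|\xi_n-\xi_n^\e\|_p\le K\e,\qquad\|\txi-\txi^\e\|_p\le K\e,
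\]
where $\xi_n^\e:=F_{\iota_\e}(W,Z_n)$ and $\txi^\e:=F_{\iota_\e}(W,\tZ)$.
\end{definition}

\begin{theorem}\label{thm:LLN}
Let $2\le q<p$, and let the family be $(K,H)$-compressible. The following estimates hold with $C=C(d,p,q,K)$.

$(i)$ $\|\mW_1(\nu_N,\nu)\|_q\le C\big(r_N+\sqrt{H/N}\big)$.

$(ii)$ Let $k_1,\dots,k_\Lambda\colon\R^m\times\R^d\to\R$ be $K$-Lipschitz for the norm $|\theta|_\infty+|z|$, with $m\le H$ and $\log\Lambda\le H$. For every $\R^m$-valued random variable $\theta$ on $\Omega$ with $\||\theta|_\infty\|_p\le K$,
\[
\Big\|\max_{l\le\Lambda}|\la\nu_N-\nu,k_l(\theta,\cdot)\ra|\Big\|_q\le C\sqrt{H/N}.
\]
\end{theorem}

\begin{proof}
$(i)$ Choose $\eta\in(0,1/2]$ with $q(1+2\eta)\le p$, and let $s,s',\chi$ be as in Lemma \ref{lem:flux}.

\medskip
\emph{Step 1: the scales.} Put
\[
\delta_0:=N^{-1/\max(d,2)},\qquad\delta_{j+1}:=\delta_j^{15/16},\qquad\e_j:=\delta_j^{7/6}.
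\]
(In this proof $\delta_j$ always denotes a radius.) Let $j_*$ be the first index with $\delta_{j_*}\ge1/2$. For $j<j_*$ we have $\delta_{j+1}\ge2^{1/16}\delta_j$. Hence, for every $c>0$,
\begin{equation}\label{geom}
\sum_{j\le j_*}\delta_j^{c}\le C_c,\qquad\sum_{j\le j_*}\delta_j^{-c}\le C_c\,\delta_0^{-c}.
\end{equation}
We also have
\begin{equation}\label{chisum}
N^{-1/s'}\Big(1+\sum_{j<j_*}\chi(\delta_{j+1},\delta_j)\Big)\le Cr_N.
\end{equation}
For $d=1$ this follows from the first bound in \eqref{geom}. For $d\ge3$ it follows from the second, since $N^{-1/s'}\delta_0^{-\eta}=N^{-1/d}$. For $d=2$ and $j<j_*$,
\[
\chi(\delta_{j+1},\delta_j)^2\le C\log(1/\delta_j)\le C(15/16)^j\log N,
\]
and the square roots sum to at most $C\sqrt{\log N}$.

Define the random signed measures
\[
\zeta_j:=\frac1N\sum_n\pi_{\xi_n^{\e_j},\delta_j}-\tE\,\pi_{\txi^{\e_j},\delta_j}.
\]
By \eqref{balls} and the triangle inequality,
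\begin{equation}\label{tele}
\|\mW_1(\nu_N,\nu)\|_q\le2K\e_0+2\delta_0+\sum_{j<j_*}\big\||\zeta_j-\zeta_{j+1}|_*\big\|_q+\big\||\zeta_{j_*}|_*\big\|_q.
\end{equation}
The first two terms are at most $Cr_N$.

\medskip
\emph{Step 2: the cost of selecting one link.} Fix $j<j_*$. We apply Lemma \ref{lem:select} with
\[
I=I_{\e_{j+1}}\times I_{\e_j},\qquad\iota=(\iota_{\e_{j+1}},\iota_{\e_j}),\qquad\ell\equiv1+\log|I|\le3H\delta_j^{-7/4}.
\]
The family $\mathcal H_{(i,i')}$ consists of the functions
\[
\la\pi_{F_{i'},\delta_j}-\pi_{F_i,\delta_{j+1}},\ph\ra,\qquad\ph\in\Phi.
\]
Since $\iota$ does not depend on $\widetilde\omega$, we have $S_\iota=|\zeta_j-\zeta_{j+1}|_*$. By \eqref{balls} we may take $G_{(i,i')}=|F_i-F_{i'}|+\delta_{j+1}$, and hence $g=(2K+1)\delta_{j+1}$. The last term in \eqref{select} is therefore at most
\begin{equation}\label{fluct}
C\delta_j^{15/16}\delta_j^{-7/8}\sqrt{H/N}=C\delta_j^{1/16}\sqrt{H/N}.
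\end{equation}

\medskip
\emph{Step 3: the mean of one link.} Fix $(i,i')$. Let $\JJ_n$ be the field of Lemma \ref{lem:flux} for $x=F_i(W,Z_n)$, $x'=F_{i'}(W,Z_n)$, $\delta=\delta_{j+1}$ and $\delta'=\delta_j$. Define $\widetilde\JJ$ and $\widetilde\Gamma$ in the same way from $\tZ$. Then
\[
S_{(i,i')}\le\int_{\R^d}\Big|\frac1N\sum_n\JJ_n(z)-\tE\,\widetilde\JJ(z)\Big|\,dz .
\]
Given $W$, the fields $\JJ_n$ are i.i.d. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum U_n|^s\le2\sum\E|U_n|^s$ for independent centred real variables and $1\le s\le2$. We apply it to each component at each $z$. Then we use H\"older's inequality in $z$ with the weight $(1+|z|)^{-d/s'-\eta}$, which belongs to $L^{s'}(\R^d)$. Since $\widetilde\JJ$ vanishes for $|z|>2\widetilde\Gamma$, we get
\[
m_{(i,i')}\le CN^{-1/s'}\int_{\R^d}\big(\tE|\widetilde\JJ(z)|^s\big)^{1/s}dz
\le CN^{-1/s'}\Big(\tE\Big[\big(\widetilde\Gamma^{d/s'+\eta}\|\widetilde\JJ\|_{L^s}\big)^s\Big]\Big)^{1/s}.
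\]
This holds almost surely for all indices at once, so we may substitute $\iota$. The two centres then become $\txi^{\e_{j+1}}$ and $\txi^{\e_j}$. Their $L^p$ norms are at most $2K$, and their $L^p$ distance is at most $2K\e_{j+1}$. We use \eqref{flux}, Jensen's inequality (as $s\le q$) and H\"older's inequality (as $q(1+2\eta)\le p$), and obtain
\begin{equation}\label{mean}
\|m_\iota\|_q\le CN^{-1/s'}\big(\delta_{j+1}^{\eta/6}+\chi(\delta_{j+1},\delta_j)\big).
\end{equation}

\medskip
\emph{Step 4: summation.} For the last term of \eqref{tele}, repeat Steps 2 and 3 with $I=I_{\e_{j_*}}$, the functions $\la\pi_{F_i,\delta_{j_*}}-\pi_{0,\delta_{j_*}},\ph\ra$ and $G_i=|F_i|$. The subtracted constants do not affect $\Delta_N$. Since $\delta_{j_*}\in[1/2,1]$, the result is $C(N^{-1/s'}+\sqrt{H/N})$. We now insert \eqref{fluct} and \eqref{mean} in \eqref{tele}, and sum by \eqref{geom} and \eqref{chisum}. This proves $(i)$.

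\medskip
$(ii)$ Let $\hat l$ be the first index attaining the maximum. For $j\ge0$, let $\hat{\mathbf n}_j:=\lfloor2^j\theta\rfloor\in\Z^m$, componentwise. On the set $\{1,\dots,\Lambda\}\times I_{2^{-j}}\times\Z^m$ define
\begin{align*}
f^j_{(l,i,\mathbf n)}&:=k_l(2^{-j}\mathbf n,F_i),\\
\ell_j(l,i,\mathbf n)&:=1+\log\Lambda+\log|I_{2^{-j}}|+\sum_{a=1}^m\log\big(3(1+|\mathbf n_a|)^2\big).
\end{align*}
Then $\sum e^{-\ell_j}\le1$, because $\sum_{n\in\Z}(1+|n|)^{-2}\le3$. At the random index $\iota^j:=(\hat l,\iota_{2^{-j}},\hat{\mathbf n}_j)$ we have
\[
\ell_j(\iota^j)\le CH\big(2^{3j/2}+\log(1+|\theta|_\infty)\big),\qquad\text{so}\qquad\|\ell_j(\iota^j)^{1/2}\|_{p_*}\le C\sqrt H\,2^{3j/4}.
\]
Let $U_j$ be $\Delta_Nf^j$ evaluated at $\iota^j$. By the Lipschitz bound, $U_j\to\la\nu_N-\nu,k_{\hat l}(\theta,\cdot)\ra$ in $L^p$.

We apply Lemma \ref{lem:select} to families consisting of one function $f$, with $G=|f|$. For such a family the conditional mean is at most $N^{-1/2}(\tE f^2)^{1/2}$, so $\|m_\iota\|_q\le gN^{-1/2}$. For $U_{j+1}-U_j$ we use pairs of indices, the weight $\ell_j+\ell_{j+1}$, the function $f^{j+1}-f^j$ and $g=C2^{-j}$. This gives
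\[
\|U_{j+1}-U_j\|_q\le C2^{-j/4}\sqrt{H/N}.
\]
For $U_0$ we use the function $k_l(\mathbf n,F_i)-k_l(\mathbf n,0)$ and $g=C$, which gives $\|U_0\|_q\le C\sqrt{H/N}$. Summing over $j$ finishes the proof.
\end{proof}

\section{The mean-field limit, uniformly over informed controls}

Given a control $\alpha$, let $(Y,\mu,\tX,X_n)$ solve the mean-field system. Put $\bar\mu_N:=\frac1N\sum_{n=1}^N\delta_{X_n}$ and
\[
\mathsf D_0(t):=\dd_{Y(t),0}(\bar\mu_N(t),\mu(t)),\qquad
\mathsf D_n(t):=\dd_{Y(t),X_n(t)}(\bar\mu_N(t),\mu(t)),\quad1\le n\le N.
\]
The next proposition replaces conditional independence in Sznitman's argument.

\begin{prop}\label{prop:key}
Let Assumptions \ref{ass} hold and let $2\le q<p$. If $B(\alpha)\le1$ almost surely, then
\[
\max_{0\le n\le N}\big\||\mathsf D_n|_T\big\|_q\le C\rho_{N,M}.
\]
\end{prop}

\begin{proof}
Set $A(t):=\int_0^tu(t',Y,\mu,\alpha)\,dt'$, so that $\int_0^T|\dot A|\,dt\le1$. For any bounded input $A'$, let $X_n^{A'}$ and $\tX^{A'}$ be the solutions with input $A'$ and the idle control. By uniqueness, $X_n=X_n^A$ and $\tX=\tX^A$.

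\medskip
\emph{Step 1: non-anticipating quantization.} Fix $\e\in(0,1]$ and put
\[
\gamma:=\max\Big\{p,\frac{2p}{p-2}\Big\},\qquad Q:=\lceil\e^{-\gamma}\rceil,\qquad h:=T/Q,\qquad\underline t:=h\lfloor t/h\rfloor .
\]
Write each of the $dM$ scalar coordinates of $A$ as $A_+-A_-$, where $A_\pm$ are the integrals of the positive and negative parts of its derivative. They are adapted and nondecreasing, with values in $[0,1]$. Define the corresponding coordinate of $A^\e(t)$ as
\[
\e\lfloor A_+(\underline t)/\e\rfloor-\e\lfloor A_-(\underline t)/\e\rfloor .
\]
Then $A^\e$ is a bounded input. Each of the $2dM$ staircases is determined by the grid times at which it reaches its at most $1/\e$ positive levels. There are $Q+1$ possibilities for each level, counting ``never''. So $A^\e$ takes values in a deterministic set $\mathcal D_\e$ of step paths with
\begin{equation}\label{count}
|\mathcal D_\e|\le(Q+1)^{2dM/\e}.
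\end{equation}
Moreover $|A(t)-A^\e(t)|\le\sqrt d\,\e+\int_{\underline t}^t|\dot A|$. Hence
\[
\int_0^T|A-A^\e|^p\,dt\le C\e^p+Ch\sum_{i=0}^{Q-1}\Big(\int_{ih}^{(i+1)h}|\dot A|\Big)^p\le C(\e^p+h)\le C\e^p .
\]
By \eqref{stab},
\begin{equation}\label{approx}
\big\||X_n-X_n^{A^\e}|_T\big\|_p+\big\||\tX-\tX^{A^\e}|_T\big\|_p\le C\e.
\end{equation}

\medskip
\emph{Step 2: reduction to deterministic inputs.} Let $\mathbf a\in\mathcal D_\e$. By Lemma \ref{lem:wp}$(iii)$ there is a Borel map $F^{\mathbf a}$ with $X_n^{\mathbf a}=F^{\mathbf a}(W,Z_n)$ and $\tX^{\mathbf a}=F^{\mathbf a}(W,\tZ)$. Let $\varsigma$ be the first grid time at which $A^\e\ne\mathbf a$, and $\varsigma:=T$ if there is none. This is a stopping time, because $A^\e$ is adapted. For the inputs $A^\e$ and $\mathbf a$, the right side of \eqref{stab} vanishes. Therefore
\begin{equation}\label{local}
X_n^{A^\e}=F^{\mathbf a}(W,Z_n),\qquad\tX^{A^\e}=F^{\mathbf a}(W,\tZ)\qquad\text{a.s. on }\{A^\e=\mathbf a\}.
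\end{equation}

\medskip
\emph{Step 3: compressibility at a random time.} The Burkholder--Davis--Gundy inequality on each grid interval and Lemma \ref{lem:wp}$(i)$ give
\begin{equation}\label{osc}
\E\sup_{t\le T}|X_n(t)-X_n(\underline t)|^p\le CQh^{p/2}\le C\e^p,
\end{equation}
and the same holds for $\tX$. Let $\hat t$ be any $[0,T]$-valued random variable on $\Omega$, not necessarily a stopping time. Take
\[
I_\e:=\mathcal D_\e\times\{0,h,\dots,T\},\qquad F_{(\mathbf a,t)}(w,z):=F^{\mathbf a}(w,z)(t),\qquad\iota_\e:=(A^\e,\underline{\hat t}).
\]
By \eqref{count}, $\log|I_\e|\le CM\e^{-1}\log(2/\e)\le CM\e^{-3/2}$. Together with \eqref{approx}--\eqref{osc}, this shows that $(X_1(\hat t),\dots,X_N(\hat t),\tX(\hat t))$ is $(C,CM)$-compressible. The associated measures are $\nu_N=\bar\mu_N(\hat t)$ and $\nu=\mu(\hat t)$.

Now fix $n$, and let $\hat t$ be the first time at which the continuous process $\mathsf D_n$ attains its maximum. In case (W), apply Theorem \ref{thm:LLN}$(i)$. In case (K), apply Theorem \ref{thm:LLN}$(ii)$ with $m=d(M+1)$ and $\theta=(Y(\hat t),X_n(\hat t))$, or $\theta=(Y(\hat t),0)$ if $n=0$.
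\end{proof}

We drive the discrete and the mean-field system by the same process $\alpha$, and set
\[
\mE_n(\alpha):=\sup_{t\le T}\Big\{|X_n^{(N)}(t)-X_n(t)|+|Y^{(N)}(t)-Y(t)|+\dd_{Y(t),0}(\mu_N(t),\mu(t))\Big\}.
\]

\begin{theorem}[Mean-field limit]\label{thm:chaos}
Let Assumptions \ref{ass} hold and let $R\ge0$.

$(i)$ If $2\le q<p$ and $B(\alpha)\le R$ almost surely, then $\displaystyle\max_{n\le N}\|\mE_n(\alpha)\|_q\le C(1+R)\rho_{N,M}$.

$(ii)$ If $p>2$ and $\|B(\alpha)\|_2\le R$, then $\displaystyle\max_{n\le N}\E\,\mE_n(\alpha)\le C(1+R)\rho_{N,M}$.

$(iii)$ If $p=2$ and $\mu_0,L$ are fixed, then $\max_{n\le N}\E\,\mE_n(\alpha)\to0$ as $M/N\to0$, uniformly over controls with $\|B(\alpha)\|_2\le R$.
\end{theorem}

\begin{proof}
$(i)$ Suppose first that $R\le1$. By \eqref{lip} and \eqref{emp}, the coefficients of $X_n^{(N)}$ and of $X_n$ differ by at most
\[
L\Big(|Y^{(N)}-Y|+|X_n^{(N)}-X_n|+\frac1N\sum_{j=1}^N|X_j^{(N)}-X_j|+\mathsf D_n\Big).
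\]
For each of $v$ and $u$ the same bound holds with $\mathsf D_0$ in place of $\mathsf D_n$. Let
\[
D(t):=\max_{n\le N}\E\sup_{t'\le t}\big(|X_n^{(N)}-X_n|^q+|Y^{(N)}-Y|^q\big),
\]
which is finite by Lemma \ref{lem:wp}. The Burkholder--Davis--Gundy inequality and Proposition \ref{prop:key} give $D(t)\le C\int_0^tD+C\rho_{N,M}^q$. Hence $D(T)\le C\rho_{N,M}^q$. The claim follows, since
\[
\dd_{Y,0}(\mu_N,\mu)\le\frac1N\sum_j|X_j^{(N)}-X_j|+\mathsf D_0 .
\]

If $R>1$, divide all positions by $R$. A coefficient $f$ becomes $R^{-1}f(t,Ry,Rx,\nu^R)$, where $\nu^R$ is the image of $\nu$ under $z\mapsto Rz$. A kernel $k_l$ becomes $R^{-1}k_l(R\,\cdot)$, and $\kappa$ becomes $\kappa/R$. Assumptions \ref{ass} hold with the same $L$, the effort is at most $1$, and $\mE_n$ is divided by $R$.

\medskip
$(ii)$ Take $q:=(2+p)/2$ and $R_j:=2^j(1+R)$. Let $\alpha^j$ equal $\alpha$ until $\int_0^t\kappa(\alpha)$ exceeds $R_j$, and be idle afterwards. The solutions for $\alpha$ and $\alpha^j$ agree up to this stopping time, by the stopped Gr\"onwall estimate in the proof of Lemma \ref{lem:wp} and its discrete analogue. So $\mE_n(\alpha)=\mE_n(\alpha^j)$ on $\{B(\alpha)\le R_j\}$. For $j\ge1$ we have $\PP(B(\alpha)>R_{j-1})\le4^{1-j}$. By $(i)$ and H\"older's inequality,
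\[
\E\,\mE_n(\alpha)\le C(1+R)\rho_{N,M}\sum_{j\ge0}2^j4^{-j(1-1/q)}.
\]
The series converges because $q>2$.

\medskip
$(iii)$ Since $\dd_{y,x}\le\mW_1$, we may assume case (W). Replace every initial position $x$ by $x\mathbf 1_{|x|\le k}$. The Gr\"onwall estimates above, with exponent $2$ and different initial data, show that $\E\,\mE_n(\alpha)$ changes by at most $C\|X_1^{(0)}\mathbf 1_{|X_1^{(0)}|>k}\|_2$. The constant does not depend on $k,N,M,\alpha$. Part $(ii)$ applies to the truncated data. Let $M/N\to0$ and then $k\to\infty$.
\end{proof}

\begin{remark}\label{rem:max}
In \cite[Theorem 4.1]{LS} the maximum over $n$ stands inside the expectation. With multiplicative noise this is not possible at the rate $N^{-1/2}$. Take $d=T=1$, $b=\sigma^{(c)}=0$ and $\sigma=\int z\,\nu(dz)$, and let $X_n^{(0)}=\pm1$ with equal probabilities. Then $X_n\equiv X_n^{(0)}$. The mean $\bar x$ of $\mu_N$ solves $d\bar x=N^{-1}\bar x\sum_ndW_n$, so $\|\bar x(t)-\bar x(0)\|_4\le C/N$. Hence $X_n^{(N)}(1)-X_n(1)$ equals $\bar x(0)W_n(1)$ up to an error of $L^4$ norm at most $C/N$, and
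\[
\E\max_{n\le N}|X_n^{(N)}(1)-X_n(1)|\ge c\sqrt{\log N/N}-CN^{-3/4}.
\]
\end{remark}

\section{Convergence of the optimal control problems}

\begin{ass}\label{ass:cost}
$(i)$ (Continuity) The costs $\Psi,\Psi_{\rm e}$ are Borel. There is a continuous, concave, nondecreasing function $\varpi$ with $\varpi(0)=0$ and $\varpi(1)\le L$ such that
\[
|\Psi(t,y,\nu,a)-\Psi(t,y',\nu',a)|\le\varpi\big(|y-y'|+\dd_{y,0}(\nu,\nu')\big).
\]
The same bound holds for $\Psi_{\rm e}$, and $|\Psi_{\rm e}(0,\delta_0)|\le L$.

\smallskip
$(ii)$ (Coercivity) $\Psi(t,0,\delta_0,a)\ge L^{-1}\kappa(a)^2-L$ for all $t,a$. For some $a_0\in\mathbb A$ we have $\Psi(t,0,\delta_0,a_0)\le L$ for all $t$.

\smallskip
$(iii)$ (Information) $(\sF_t)$ is the augmented filtration generated by $W$, the $W_n$, the $X_n^{(0)}$ and an independent real random variable $\Xi_0$ known at time $0$.
\end{ass}

If $\kappa$ and $\Psi(t,0,\delta_0,a)$ are bounded, $(ii)$ holds after enlarging $L$. Lipschitz costs correspond to $\varpi(x)=Lx$.

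Let $\sA$ be the set of controls with $\E\int_0^T\Psi(t,0,\delta_0,\alpha)\,dt<\infty$. Let $\sA^{(c)}\subset\sA$ consist of those that are progressive for the augmented filtration of $W$. With $\mF_N$ as in \eqref{FN}, define
\begin{gather*}
\mF(\alpha):=\E\Big[\int_0^T\Psi(t,Y(t),\mu(t),\alpha(t))\,dt+\Psi_{\rm e}(Y(T),\mu(T))\Big],\\
\mV_N:=\inf_{\sA}\mF_N,\qquad\mV:=\inf_{\sA^{(c)}}\mF .
\end{gather*}
We first show that information on the individuals has no value in the mean-field problem. Put $\Xi:=(\Xi_0,Z_1,Z_2,\dots)$. It is independent of $W$, and we call its law $P_\Xi$.

\begin{lemma}\label{lem:freeze}
Let Assumptions \ref{ass} and \ref{ass:cost} hold, and let $\alpha\in\sA$. Let $\alpha^z$ be the control obtained by freezing $\Xi$ at the value $z$. Then $\alpha^z\in\sA^{(c)}$ for $P_\Xi$-almost every $z$, and
\[
\mF(\alpha)=\int\mF(\alpha^z)\,P_\Xi(dz).
\]
In particular $\inf_\sA\mF=\mV$.
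\end{lemma}

\begin{proof}
Up to a $dt\otimes\PP$-null set, $\alpha$ is predictable for the unaugmented filtration. So $\alpha(t)=\bar\alpha(t,\Xi,W(\cdot\wedge t))$ for a Borel map $\bar\alpha$, and $\alpha^z(t):=\bar\alpha(t,z,W(\cdot\wedge t))$. By Fubini's theorem, $\alpha^z\in\sA^{(c)}$ for almost every $z$.

Write $(Y,\mu,\tX)$ as a non-anticipating Borel function of $(\Xi,W,\tZ)$. The stochastic integrals in \eqref{MF1} are taken against $W$ and $\widetilde W$, which are independent of $\Xi$. Approximate their integrands by simple processes, with summable $L^2$ errors. By Fubini's theorem, for almost every $z$ both the integrands and their elementary integrals still converge when $\Xi$ is replaced by $z$. Thus the frozen processes solve \eqref{MF1}--\eqref{MF3} for $\alpha^z$. Uniqueness and Fubini's theorem give the formula.
\end{proof}

\begin{theorem}[Uniform convergence and rate for the values]\label{thm:main}
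Let Assumptions \ref{ass} and \ref{ass:cost} hold with $p>2$. There is $C=C(d,T,L,p)$ such that the following holds for all $N,M\ge1$, with $\epsilon_{N,M}:=(T+1)\,\varpi(C\rho_{N,M})$.

$(i)$ For every $\alpha\in\sA$,
\[
|\mF_N(\alpha)-\mF(\alpha)|\le(T+1)\,\varpi\big(C(1+\|B(\alpha)\|_2)\rho_{N,M}\big).
\]
This part does not use Assumption \ref{ass:cost}$(iii)$.

$(ii)$ $|\mV_N-\mV|\le\epsilon_{N,M}$. In particular, for Lipschitz costs,
\[
|\mV_N-\mV|\le C'\big(r_N+\sqrt{M/N}\big)\ \text{ in case {\rm(W)}},\qquad
|\mV_N-\mV|\le C'\sqrt{M/N}\ \text{ in case {\rm(K)}},
\]
where $C'=(T+1)LC$.

$(iii)$ Let $\e\in[0,1]$. If $\alpha\in\sA^{(c)}$ and $\mF(\alpha)\le\mV+\e$, then $\mF_N(\alpha)\le\mV_N+\e+2\epsilon_{N,M}$. If $\alpha\in\sA$ and $\mF_N(\alpha)\le\mV_N+\e$, then
\[
\int\big(\mF(\alpha^z)-\mV\big)\,P_\Xi(dz)\le\e+2\epsilon_{N,M}.
\]

If $p=2$ and $\mu_0,L,\varpi$ are fixed, then $\mF_N-\mF\to0$ uniformly on $\{\alpha\in\sA:\|B(\alpha)\|_2\le R\}$ for every $R$, and $\mV_N-\mV\to0$, as $M/N\to0$.
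\end{theorem}

\begin{proof}
Assumption \ref{ass:cost}$(i)$ and Jensen's inequality give
\[
|\mF_N(\alpha)-\mF(\alpha)|\le(T+1)\,\varpi\big(\E\,\mE_1(\alpha)\big).
\]
So $(i)$ follows from Theorem \ref{thm:chaos}$(ii)$.

We have $\varpi(x)\le L(1+x)$. Lemma \ref{lem:wp}$(i)$, coercivity and the Cauchy--Schwarz inequality therefore yield
\[
\min\{\mF_N(\alpha),\mF(\alpha)\}\ge\frac{\|B(\alpha)\|_2^2}{LT}-C(1+\|B(\alpha)\|_2).
\]
Both functionals are at most $C$ at the constant control $a_0$. Hence $\mV_N$ and $\mV$ are finite. Moreover, there is $R_*=R_*(d,T,L)$ such that $\|B(\alpha)\|_2\le R_*$ whenever $\mF_N(\alpha)\le\mV_N+1$ or $\mF(\alpha)\le\mV+1$. For these controls $(i)$ gives $|\mF_N(\alpha)-\mF(\alpha)|\le\epsilon_{N,M}$, after enlarging $C$.

By Lemma \ref{lem:freeze}, $\mV_N$ and $\mV$ are infima over the same set $\sA$. This proves $(ii)$. Statement $(iii)$ follows from the same bound, from $(ii)$ and from the formula in Lemma \ref{lem:freeze}. For $p=2$, use Theorem \ref{thm:chaos}$(iii)$ in place of Theorem \ref{thm:chaos}$(ii)$.
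\end{proof}

We now specialize to the setting of \cite[Section 6]{LS}. There $M$ is fixed and the actions are pairs $a=(h,g)\in\mathcal U^M\times\mathcal G^M$. Here $\mathcal U$ is a compact set of matrices, and $\mathcal G$ is a compact set of uniformly bounded, uniformly Lipschitz functions of $(y,\nu)$. One takes
\[
u_m=h_mg_m(y,\nu),\qquad\Psi=\Psi_\rho(h,g(y,\nu))+\Psi_\tau(t,y,\nu).
\]
The function $\Psi_\rho$ is continuous and convex in $h$, while $\Psi_\tau$ and $\Psi_{\rm e}$ are uniformly continuous. Then $\kappa$ can be taken constant, and Assumptions \ref{ass:cost}$(i)$--$(ii)$ hold in case (W). Indeed, a uniformly continuous function on a convex subset of a normed space has a concave modulus of continuity. Let $\sA_0$ be the set of controls $(h(t),g)$ with $h$ progressive and $g$ $\sF_0$-measurable.

\begin{corollary}[$\Gamma$-convergence]
In this setting, let Assumptions \ref{ass} hold with $p\ge2$. Then $\sup_{\sA_0}|\mF_N-\mF|\to0$, and for $p>2$ this supremum is at most $(T+1)\varpi(Cr_N)$, with $C$ now depending on $M$. The same holds for $|\inf_{\sA_0}\mF_N-\inf_{\sA_0}\mF|$. Moreover, $\mF_N$ $\Gamma$-converges sequentially to $\mF$ on $\sA_0$, for almost sure convergence of $h$ weakly in $L^1$ and of $g$ pointwise.
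\end{corollary}

\begin{proof}
The first two claims follow from Theorem \ref{thm:main}$(i)$ and its version for $p=2$. They show that constant sequences are recovery sequences. They also reduce the liminf inequality to the lower semicontinuity of $\mF$, for which we argue as in \cite{LS}.

Let $\alpha^j=(h^j,g^j)$ converge to $\alpha=(h,g)$, and let $(Y,\mu)$ be the mean-field solution for $\alpha$. It also solves the system with control $\alpha^j$ and input
\[
A^j(t):=\int_0^t\big[u(Y,\mu,\alpha)-u(Y,\mu,\alpha^j)\big]\,dt'.
\]
The paths $A^j$ are uniformly Lipschitz and almost surely tend to $0$ pointwise. Hence $\||A^j|_T\|_2\to0$. By \eqref{stab}, the mean-field solutions for $\alpha^j$ converge to $(Y,\mu)$ in $L^2$, uniformly in time. Uniform continuity of the costs then gives
\[
\mF(\alpha^j)-\mF(\alpha)=\E\int_0^T\big[\Psi_\rho(h^j,g(Y,\mu))-\Psi_\rho(h,g(Y,\mu))\big]\,dt+o(1).
\]
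The lower limit of the right side is nonnegative, by convexity in $h$ and Fatou's lemma.
\end{proof}

\section{Optimality of the rates}

\begin{prop}\label{prop:sharp}
For every $d\ge1$ there are $c>0$ and problems with Lipschitz costs, satisfying Assumptions \ref{ass} and \ref{ass:cost} with $L$ independent of $M$, with the following properties.

$(i)$ In case {\rm(W)}, with bounded initial data, $\mV_N-\mV\ge c\,r_N$ for all $N$ and $M$.

$(ii)$ In case {\rm(K)}, with bounded initial data and a smooth cost that is linear in the measure, $\mF_N=\mF$ on $\sA^{(c)}$, but
\[
\mV-\mV_N\ge c\,M^{\frac12-\frac1d}N^{-\frac12}\qquad\text{for }1\le M\le N.
\]

$(iii)$ In case {\rm(W)} with $d=1$ and $p=2$, $\sqrt N(\mV_N-\mV)\to\infty$.
\end{prop}

\begin{proof}
In all three examples $T=1$, $Y^{(0)}=0$, $\mathbb A=[-1,1]^M$ and $u_m=a_m\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. The functions $b,\sigma,\sigma^{(c)},v,\Psi$ vanish.

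$(i)$ Let $\mu_0$ be uniform on $[0,1]^d$ and let $\Psi_{\rm e}(y,\nu):=\mW_1(\nu,\mu_0)$. Then $\mV=0$ and $\mV_N=\E\,\mW_1(\mu_N(0),\mu_0)$. The bound $\mV_N\ge cr_N$ is classical. For $d=1$, test with the function $z\mapsto z$. For $d=2$, it is the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. For $d\ge3$, note that $N$ balls of radius $cN^{-1/d}$ cover at most half of the cube.

$(ii)$ Keep the same $\mu_0$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|,|\nabla\psi|\le1$. Put $n:=\lfloor M^{1/d}\rfloor$, and split the cube into $n^d$ cubes of side $1/n$, with lower corners $z_m$. Define
\[
\psi_m(z):=\frac1n\psi(n(z-z_m)),\qquad k(y,z):=\sum_{m\le n^d}\sin(y_m\cdot\mathbf e_1)\psi_m(z),\qquad\Psi_{\rm e}(y,\nu):=\la\nu,k(y,\cdot)\ra.
\]
The supports of the $\psi_m$ are disjoint, so $k$ is $1$-Lipschitz in each variable. We have $\mF\equiv0$. By independence, also $\mF_N=0$ on $\sA^{(c)}$.

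Let $S_m:=\la\mu_N(0),\psi_m\ra$. The informed control $\alpha_m:=-\operatorname{sign}S_m$ has cost $-\sin(1)\sum_m\E|S_m|$. Now $\E S_m^2=\|\psi\|_{L^2}^2\,n^{-2-d}/N$. Since $n^d\le N$,
\[
\E S_m^4\le n^{-4-d}N^{-3}+3(\E S_m^2)^2\le C(\E S_m^2)^2 .
\]
H\"older's inequality gives $\E|S_m|\ge(\E S_m^2)^{3/2}(\E S_m^4)^{-1/2}\ge c\,n^{-1-d/2}N^{-1/2}$. Sum over the $n^d$ cubes and use $M^{1/d}/2\le n\le M^{1/d}$.

$(iii)$ Let $\mu_0$ be a law on $[0,\infty)$ whose distribution function $G$ satisfies $1-G(x)=(x\log x)^{-2}$ for large $x$. It has a finite second moment. Take $\Psi_{\rm e}=\mW_1(\cdot,\mu_0)$. Then $\mV=0$ and $\mV_N=\int\E|G_N-G|\,dx$, where $G_N$ is the empirical distribution function. The central limit theorem and Fatou's lemma give
\[
\liminf_{N\to\infty}\sqrt N\,\mV_N\ge\sqrt{2/\pi}\int_0^\infty\sqrt{G(1-G)}\,dx=\infty.\qedhere
\]
\end{proof}

In example $(ii)$ the whole gap is due to information, since the two functionals agree on every control that does not observe the herd. The example also rules out a bound $C_dM^\beta N^{-1/2}$ in case (K) with an exponent $\beta<1/2$ independent of $d$.

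\begin{thebibliography}{99}\small

\bibitem{AKT} M. Ajtai, J. Koml\'os, G. Tusn\'ady, \emph{On optimal matchings}, Combinatorica 4 (1984), 259--264.

\bibitem{AST} L. Ambrosio, F. Stra, D. Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields 173 (2019).

\bibitem{AAV} A. R. Asadi, E. Abbe, S. Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, Advances in Neural Information Processing Systems 31 (2018).

\bibitem{ACS} G. Ascione, D. Castorina, F. Solombrino, \emph{Mean field sparse optimal control of systems with additive white noise}, arXiv:2204.02431.

\bibitem{AB} J.-Y. Audibert, O. Bousquet, \emph{Combining PAC-Bayesian and generic chaining bounds}, J. Mach. Learn. Res. 8 (2007).

\bibitem{vBE} B. von Bahr, C.-G. Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist. 36 (1965), 299--303.

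\bibitem{BEHZ} E. Bayraktar, I. Ekren, X. He, X. Zhang, \emph{Quantitative particle approximation for controlled nonlinear filtering}, arXiv:2608.00686.

\bibitem{BEZ} E. Bayraktar, I. Ekren, X. Zhang, \emph{Convergence rate of particle system for second-order PDEs on Wasserstein space}, arXiv:2408.06013.

\bibitem{BercuTouati} B. Bercu, A. Touati, \emph{Exponential inequalities for self-normalized martingales with applications}, Ann. Appl. Probab. 18 (2008).

\bibitem{BL} S. G. Bobkov, M. Ledoux, \emph{A simple Fourier analytic proof of the AKT optimal matching theorem}, Ann. Appl. Probab. 31 (2021).

\bibitem{BT} B. Bouchard, X. Tan, \emph{Limit theory for mean-field control problems with common noise adapted controls}, arXiv:2509.14734.

\bibitem{CDJS} P. Cardaliaguet, S. Daudin, J. Jackson, P. Souganidis, \emph{An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics}, arXiv:2203.14554.

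\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson, M. Martini, \emph{Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise}, arXiv:2409.14053.

\bibitem{DDJ} S. Daudin, F. Delarue, J. Jackson, \emph{On the optimal rate for the convergence problem in mean field control}, J. Funct. Anal. 287 (2024).

\bibitem{DPT} M. F. Djete, D. Possama\"{\i}, X. Tan, \emph{McKean--Vlasov optimal control: limit theory and equivalence between different formulations}, Math. Oper. Res. 47 (2022).

\bibitem{Dudley} R. M. Dudley, \emph{The sizes of compact subsets of Hilbert space and continuity of Gaussian processes}, J. Funct. Anal. 1 (1967), 290--330.

\bibitem{FPR} M. Fornasier, B. Piccoli, F. Rossi, \emph{Mean-field sparse optimal control}, arXiv:1402.5657.

\bibitem{FG} N. Fournier, A. Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields 162 (2015), 707--738.

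\bibitem{KS} I. Kuzborskij, C. Szepesv\'ari, \emph{Efron--Stein PAC-Bayesian inequalities}, arXiv:1909.01931.

\bibitem{LS} G. La Scala, \emph{Optimal control of mean-field limit of multiagent systems with and without common noise}, arXiv:2505.16721.

\bibitem{LT} M. Lauri\`ere, M. Talbi, \emph{Convergence rates for path-dependent mean field control: from discrete to continuous time}, arXiv:2612.27279.

\bibitem{Munoz} S. Munoz, \emph{The optimal rate of convergence in mean field control via recoupled shadow flows}, arXiv:2607.11062.

\bibitem{Sznitman} A.-S. Sznitman, \emph{Topics in propagation of chaos}, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\bibitem{ZDHSC} S. Zimper, A. Djurdjevac, C. Hartmann, C. Sch\"utte, N. Djurdjevac Conrad, \emph{Mean-field optimal control with stochastic leaders}, arXiv:2512.19201.

\end{thebibliography}

\end{document}
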